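\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\name}{\textsc{psg\_leco}}

\title{Exact Tolerance Conditions for a Projected Stochastic Gradient Method with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how inaccurate the projections of a stochastic gradient method can be when a smooth nonconvex function is minimized under linear constraints. For Robbins--Monro step-sizes, we give a necessary and sufficient condition on the projection tolerances for the optimality measure to tend to zero almost surely on every problem. There is one such condition for equality constraints, and a strictly stronger one when inequalities are also present. For step-sizes $\alpha_k$ and nonincreasing tolerances $\mu_k$, both reduce to $\sum_k\alpha_k\mu_k^2<\infty$. Thus the residuals can be nonsummable and much larger than the steps. Neither the gradients nor the variance are assumed to be bounded.
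\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad S=\{x\in X\mid Ax=b\},\qquad X=\{x\in\R^n\mid Bx\le c\},
\end{equation}
with continuously differentiable $f_i$, $A\in\R^{m\times n}$ and $S\neq\emptyset$. The polyhedron $X$ collects constraints that are easy to project on, such as bounds. The choice $X=\R^n$ gives pure equality constraints.

When $N$ and $m$ are large, it is natural to sample the gradient and to approximate the multiplier of the projection onto $S$. For $X=\R^n$ this is the \name\ method of Krklec Jerinki\'c, Morini and Yousefi \cite{KMY}. Their main result \cite[Theorem 2]{KMY} states that, almost surely, $\{f(x_k)\}$ converges and $\liminf_k\|d(x_k)\|=0$, where $d$ is the projected gradient optimality measure. It requires Robbins--Monro step-sizes $\alpha_k$, tolerances $\mu_k$ that decay geometrically, bounded variance, and bounded gradients if the iterates are infeasible.

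We replace the lower limit by a limit, remove the two boundedness assumptions, allow any polyhedron $X$, and characterize the admissible tolerances. To describe the characterization, split the iterations into windows over which the step-sizes add up to about one.
\begin{itemize}
\item For $X=\R^n$, convergence is guaranteed if and only if the tolerances vanish and their \emph{means} over the windows are square summable.
\item For general polyhedra, convergence is guaranteed if and only if their \emph{peaks} over the windows are square summable.
\end{itemize}
For example, $\alpha_k=1/(k+1)$ and $\mu_k=1/\log(k+2)$ are admissible in both cases. With inequality constraints, a single inexact projection can then move the iterate much farther than a gradient step does. The proof shows that these displacements do not accumulate. Necessity is shown, in each case, on one fixed noise-free problem that defeats every schedule violating the condition.

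\textbf{Outline of the paper.} The method is stated in \S\ref{sec:method}. Convergence and a complexity bound are proved in \S\ref{sec:analysis}, and necessity in \S\ref{sec:necessity}. Earlier results are compared with ours in \S\ref{sec:related}, and \S\ref{sec:con} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\pi_Y$ for the projection onto a closed convex set $Y$, and $A^\dagger$ for the pseudoinverse of $A$. Inequalities and maxima of vectors are componentwise. By Gronwall's inequality we mean the following fact on nonnegative sequences: if $a_K\le c_K+\sum_{k<K}t_ka_k$ for all $K$ and $\{c_K\}$ is nondecreasing, then $a_K\le c_K\exp(\sum_{k<K}t_k)$.

\section{Description of the method}\label{sec:method}

Since the constraints are linear, for each $y$ there is a multiplier $\lambda$ such that $\pi_S(y)=\pi_X(y-A^T\lambda)$. An inexact projection uses an approximate multiplier. Its quality is measured by the infeasibility
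\[
e(x)=\|Ax-b\|
\]
of the resulting point.

\medskip
\noindent\textbf{Algorithm 1.} The data are $x_0\in\R^n$, scalars $0<\delta_\ell\le\delta_u$, $\eta\in[0,1)$ and $\chi\ge0$, and deterministic sequences $\alpha_k>0$, $\eta_k\in[0,\eta]$ and $\mu_k\ge0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $\Delta_k\in[\delta_\ell\alpha_k,\delta_u\alpha_k]$.
\item Draw a stochastic gradient $g_k$ at $x_k$ and put $y_k=x_k-\Delta_kg_k$.
\item Find $\lambda_k$ such that $x_{k+1}=\pi_X(y_k-A^T\lambda_k)$ satisfies
\begin{equation}\label{rule}
e(x_{k+1})\le\eta_ke(x_k)+\mu_k+\chi\Delta_k\|g_k\|.
\end{equation}
\end{enumerate}

We work with a filtration $\{\F_k\}$ such that $x_k$ and $\Delta_k$ are $\F_k$-measurable, $g_k$ is $\F_{k+1}$-measurable, and
\[
\E[g_k\mid\F_k]=\nabla f(x_k).
\]
The mini-batch gradients of \cite{KMY} have this property, and for $X=\R^n$ and $\chi=0$ we recover \name. The last term in \eqref{rule} lets us also cover the usual relative test
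\begin{equation}\label{relative}
e(x_{k+1})\le\eta\,e(y_k),
\end{equation}
which implies \eqref{rule} with $\eta_k=\eta$, $\mu_k=0$ and $\chi=\eta\|A\|$.

\section{Theoretical Analysis}\label{sec:analysis}

\begin{assumption}\label{A1}
The gradient of $f$ is $L$-Lipschitz on $\R^n$, with $L>0$.
\end{assumption}

\begin{assumption}\label{A2}
There is $f^*\in\R$ such that $f\ge f^*$ on $\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
There is $\nu\ge0$ such that $\E[\|g_k-\nabla f(x_k)\|^2\mid\F_k]\le\nu(1+f(x_k)-f^*)$ for all $k$.
\end{assumption}

Assumption \ref{A3} is a form of the condition in \cite{KR} and is weaker than bounded variance. After subtracting a constant, we take $f^*=0$ in this section. As in \cite{KMY}, optimality is measured by
\[
d(x)=\pi_S(x-\nabla f(x))-x .
\]
This map is continuous, and it vanishes exactly at the feasible stationary points of \eqref{problem}.

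The cumulative effect of $\eta_k$ and $\mu_k$ is described by the sequence
\[
\eps_0=1,\qquad \eps_{k+1}=\eta_k\eps_k+\mu_k .
\]
Since $\eta<1$, we have $\eps_k\to0$ if and only if $\mu_k\to0$. We always suppose that $\sum_k\alpha_k=\infty$. Put $k_0=0$, and let $k_{j+1}$ be the first index such that the \emph{window} $I_j=\{k_j,\dots,k_{j+1}-1\}$ satisfies $\sum_{k\in I_j}\alpha_k\ge1$. Define
\[
M_j=\sum_{k\in I_j}\alpha_k\eps_k,\qquad P_j=\max_{k_j\le k\le k_{j+1}}\eps_k .
\]
Our two conditions are
\begin{align}
&\mu_k\to0\quad\text{and}\quad\sum_{j=0}^\infty M_j^2<\infty,\tag{M}\label{M}\\
&\sum_{j=0}^\infty P_j^2<\infty.\tag{P}\label{P}
\end{align}
For bounded $\{\alpha_k\}$, \eqref{P} implies \eqref{M}. We begin with the infeasibility of the iterates.

\begin{lemma}\label{lem:feas}
Let $\kappa_e=\max\{1,e(x_0)\}$, $\tau_0=0$ and $\tau_{k+1}=\eta\tau_k+\chi\Delta_k\|g_k\|$. Then, for all $k$ and $K$,
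\[
e(x_k)\le\kappa_e\eps_k+\tau_k,\qquad \sum_{k\le K}\tau_k^2\le\frac{\chi^2}{(1-\eta)^2}\sum_{k<K}\Delta_k^2\|g_k\|^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{rule} by induction. For $T=(\sum_{k\le K}\tau_k^2)^{1/2}$, the triangle inequality gives $T\le\eta T+\chi(\sum_{k<K}\Delta_k^2\|g_k\|^2)^{1/2}$, which is the second bound.
\end{proof}

The next lemma says that the effect of many inexact projections is controlled by the largest residual, however many there are. It is a discrete form of the known Lipschitz property of polyhedral Skorokhod maps and sweeping processes \cite{DI,KV}. We prove the version we need, with a Lyapunov function of the kind used in that theory \cite{Krejci}.

\begin{lemma}\label{lem:sweep}
There is $\kappa_S$, depending only on $A$ and $B$, with the following property. If $u_0=\bar u_0\in\R^n$ and
\[
u_{k+1}=\pi_X(u_k+h_k-A^T\lambda_k),\qquad \bar u_{k+1}=\pi_S(\bar u_k+\bar h_k)
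\]
for arbitrary vectors $h_k,\bar h_k,\lambda_k$, then for all $K\ge1$
\begin{equation}\label{sweep}
\|u_K-\bar u_K\|\le\kappa_S\max_{1\le l\le K}\Big(e(u_l)+\Big\|\sum_{k<l}(h_k-\bar h_k)\Big\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of the rows of $A$ and $B$ and their negatives. Let $\mathcal W$ be the finite family formed by $\R^n$ and all intersections of subspaces $a^\perp$, $a\in\mathcal A$. Choose $a_{\max}\ge1$ and $a_{\min}>0$ such that, for $a\in\mathcal A$ and $W\in\mathcal W$, we have $\|a\|\le a_{\max}$, and either $\pi_Wa=0$ or $\|\pi_Wa\|\ge a_{\min}$. Set
\[
\psi_0=0,\quad \psi_{i+1}=\psi_i+1+\frac{(1+a_{\max}\sqrt{\psi_i})^2}{a_{\min}^2},\qquad
\Psi(v)=\max_{W\in\mathcal W}\big(\|\pi_Wv\|^2+\psi_{\operatorname{codim}W}\big).
\]
Then $\|v\|^2\le\Psi(v)\le\|v\|^2+\psi_n$. We claim that, if $W$ attains the maximum at $v$, then
\begin{equation}\label{claim}
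a\in\mathcal A,\quad a^Tv\ge-1\quad\Longrightarrow\quad a^T\pi_Wv\ge0 .
\end{equation}
Let $i=\operatorname{codim}W$. From $\|v\|^2\le\Psi(v)$ we get $\|v-\pi_Wv\|\le\sqrt{\psi_i}$. If $a^T\pi_Wv<0$, then $\pi_Wa\ne0$ and $|a^T\pi_Wv|\le1+a_{\max}\sqrt{\psi_i}$. The subspace $W'=W\cap a^\perp$ has codimension $i+1$, and
\[
\|\pi_{W'}v\|^2=\|\pi_Wv\|^2-\frac{(a^T\pi_Wv)^2}{\|\pi_Wa\|^2}>\|\pi_Wv\|^2-(\psi_{i+1}-\psi_i).
\]
This contradicts the choice of $W$ and proves \eqref{claim}.

Let $\omega$ be the maximum in \eqref{sweep}, fix $t>a_{\max}\omega$, and put $v_l=t^{-1}\big(u_l-\bar u_l-\sum_{k<l}(h_k-\bar h_k)\big)$. For $k<K$,
\[
t(v_k-v_{k+1})=(u_k+h_k-u_{k+1})-(\bar u_k+\bar h_k-\bar u_{k+1}).
\]
By the optimality conditions of the two projections, this is a nonnegative combination of three kinds of vectors $a\in\mathcal A$: rows of $\pm A$, rows of $B$ active at $u_{k+1}$, and negatives of rows of $B$ active at $\bar u_{k+1}$. Since $u_{k+1}\in X$ and $\bar u_{k+1}\in S$, each of them satisfies $a^T(u_{k+1}-\bar u_{k+1})\ge-e(u_{k+1})$, and hence $a^Tv_{k+1}\ge-1$.

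Let $W$ attain the maximum at $v_{k+1}$. By \eqref{claim}, $(v_k-v_{k+1})^T\pi_Wv_{k+1}\ge0$. Thus $\|\pi_Wv_k\|\ge\|\pi_Wv_{k+1}\|$, and so $\Psi(v_k)\ge\Psi(v_{k+1})$. Therefore $\|v_K\|^2\le\Psi(0)\le\psi_n$. Letting $t\downarrow a_{\max}\omega$ gives \eqref{sweep} with $\kappa_S=1+a_{\max}\sqrt{\psi_n}$.
\end{proof}

Following Davis and Drusvyatskiy \cite{DD}, we measure progress by the Moreau envelope
\[
V(x)=\min_{y\in S}\{f(y)+L\|y-x\|^2\}.
\]
The minimized function is strongly convex. We denote its minimizer by $p(x)$, and set $\theta(x)=\|x-p(x)\|$ and $T_\Delta(x)=\pi_S(x-\Delta\nabla f(x))$. The following standard estimates hold at infeasible points as well.

\begin{lemma}\label{lem:moreau}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x,x'\in\R^n$ and $\Delta>0$.
\begin{description}
\item[a)] $\|\nabla f(x)\|^2\le2Lf(x)$, the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and $f(x)\le2V(x)$.
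\item[b)] The function $\theta$ is $3$-Lipschitz, and
\[
V(x')\le V(x)+2L\theta(x)\|x'-x\|+L\|x'-x\|^2\le2V(x)+2L\|x'-x\|^2 .
\]
\item[c)] $\|T_\Delta(x')-p(x)\|\le(1+L\Delta)\|x'-p(x)\|+2L\Delta\theta(x)$. In particular, $\|d(x)\|\le(2+3L)\theta(x)$.
\item[d)] If $2L\Delta\le1$, then $V(T_\Delta(x))\le V(x)-L^2\Delta\theta(x)^2$.
\end{description}
\end{lemma}

\begin{proof}
Write $p=p(x)$.

a) The first bound follows from $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. With the descent lemma, it gives $f(x')\le(\sqrt{f(x)}+\sqrt{L/2}\,\|x'-x\|)^2$. Hence $f(x)\le2f(p)+L\theta(x)^2\le2V(x)$.

b) Adding the variational inequalities for $p$ and $p(x')$ gives $L\|p-p(x')\|^2\le2L\|x-x'\|\,\|p-p(x')\|$, so $\theta$ is $3$-Lipschitz. For the rest, use $V(x')\le f(p)+L\|p-x'\|^2$ and $L\theta(x)^2\le V(x)$.

c) Optimality of $p$ means that $p=\pi_S(p-\Delta\nabla f(p)-2L\Delta(p-x))$. Since $\pi_S$ is nonexpansive,
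\begin{equation}\label{fixed}
\|T_\Delta(x')-p\|\le\|x'-p-2L\Delta(x-p)\|+L\Delta\|x'-p\| .
\end{equation}
This gives the first bound. For the second, take $x'=x$ and $\Delta=1$.

d) By \eqref{fixed}, $\|T_\Delta(x)-p\|\le(1-L\Delta)\theta(x)$. Hence $V(T_\Delta(x))\le f(p)+L(1-L\Delta)\theta(x)^2$.
\end{proof}

We now follow an auxiliary sequence $\{u_k\}$, chosen in one of two ways.
\begin{description}
\item[Case P.] $X$ is any polyhedron, $u_k=x_k$ and $Q_j=P_j$.
\item[Case M.] $X=\R^n$, $u_k=\pi_S(x_k)=x_k-A^\dagger(Ax_k-b)$ and $Q_j=M_j$.
\end{description}
In both cases $\|x_k-u_k\|\le\|A^\dagger\|e(x_k)$ and, for suitable $\lambda_k'$,
\[
u_{k+1}=\pi_X(u_k-\Delta_k\nabla f(u_k)+\xi_k-A^T\lambda'_k),\qquad \xi_k=\Delta_k(\nabla f(u_k)-g_k).
\]
For $k_j\le K\le k_{j+1}$ define
\[
\omega_j(K)=\max_{k_j<l\le K}\Big(e(u_l)+\Big\|\sum_{k=k_j}^{l-1}\xi_k\Big\|\Big),\qquad \omega_j=\omega_j(k_{j+1}),
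\]
with $\omega_j(k_j)=0$. Let $\bar\alpha=\min\{1,1/(2L\delta_u)\}$. The next estimates hold along every sample path.

\begin{lemma}\label{lem:window}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha_k\le\bar\alpha$ for $k\in I_j$. There are $\kappa_1,\kappa_2>0$, depending only on $L,\delta_\ell,\delta_u,\kappa_S$, such that:
\begin{description}
\item[a)] For $k_j\le K\le k_{j+1}$,
\[
V(u_K)\le2V(u_{k_j})+\kappa_1\omega_j(K)^2,\qquad \|u_K-u_{k_j}\|\le\kappa_1(\theta(u_{k_j})+\omega_j).
\]
\item[b)] $V(u_{k_{j+1}})\le V(u_{k_j})-\kappa_2\theta(u_{k_{j+1}})^2+\kappa_1\omega_j^2$.
\end{description}
\end{lemma}

\begin{proof}
We have $\delta_\ell\le\sum_{k\in I_j}\Delta_k\le2\delta_u$. Define exact, noise-free iterates by $\bar u_{k_j}=u_{k_j}$ and $\bar u_{k+1}=T_{\Delta_k}(\bar u_k)$. Lemma \ref{lem:sweep} gives
\[
\|u_K-\bar u_K\|\le\kappa_S\omega_j(K)+\kappa_SL\sum_{k=k_j}^{K-1}\Delta_k\|u_k-\bar u_k\| .
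\]
By Gronwall's inequality,
\begin{equation}\label{close}
\|u_K-\bar u_K\|\le C_1\omega_j(K),\qquad C_1=\kappa_S\exp(2\kappa_SL\delta_u).
\end{equation}
Iterating Lemma \ref{lem:moreau}c) with $x=\bar u_k$ yields, for $k_j\le k\le K\le k_{j+1}$,
\begin{equation}\label{forward}
\|\bar u_K-\bar u_k\|\le C_2\theta(\bar u_k),\qquad C_2=1+(1+4L\delta_u)\exp(2L\delta_u).
\end{equation}

a) By Lemma \ref{lem:moreau}d), $V(\bar u_K)\le V(u_{k_j})$. Both bounds now follow from \eqref{close}, \eqref{forward} and Lemma \ref{lem:moreau}b).

b) Let $\bar\theta=\theta(\bar u_{k_{j+1}})$. By \eqref{forward}, $\bar\theta\le(1+3C_2)\theta(\bar u_k)$ for every $k\in I_j$. Summing Lemma \ref{lem:moreau}d) over the window gives $V(\bar u_{k_{j+1}})\le V(u_{k_j})-C_3\bar\theta^2$, where $C_3=L^2\delta_\ell/(1+3C_2)^2$. Then Lemma \ref{lem:moreau}b) and \eqref{close} imply
\begin{align*}
V(u_{k_{j+1}})&\le V(u_{k_j})-C_3\bar\theta^2+2LC_1\bar\theta\omega_j+LC_1^2\omega_j^2\\
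&\le V(u_{k_j})-\tfrac12C_3\bar\theta^2+(2L^2/C_3+L)C_1^2\omega_j^2 .
\end{align*}
It remains to use $\theta(u_{k_{j+1}})^2\le2\bar\theta^2+18C_1^2\omega_j^2$.
\end{proof}

Next we take expectations. A second use of Gronwall's inequality replaces the boundedness assumptions of \cite{KMY}.

\begin{lemma}\label{lem:moment}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\alpha_k\le\bar\alpha$ for $k\ge k_{j_0}$. For $J\ge j_0$ put
\[
R_J=1+\max_{k\le k_{J+1}}\eps_k^2+\sum_{j\le J}Q_j^2,\qquad \Lambda_J=\sum_{k<k_{J+1}}\alpha_k^2 .
\]
Then
\begin{equation}\label{moment}
\E\Big[\sum_{j=j_0}^J\Big(\omega_j^2+\max_{k\in I_j}\theta(u_k)^2\Big)+\sum_{k\le k_{J+1}}\tau_k^2\Big]\le\kappa_3R_J\exp(\kappa_3\Lambda_J).
\end{equation}
The constant $\kappa_3$ depends only on the problem, on $x_0,\nu,\eta,\chi,\delta_\ell,\delta_u$, and on the $\alpha_k,\mu_k$ with $k<k_{j_0}$.
\end{lemma}

\begin{proof}
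Let $C$ denote constants with the stated dependence, and let $\varphi_k=1+\E[f(x_k)]$. Assumption \ref{A3} and Lemma \ref{lem:moreau}a) give
\begin{equation}\label{gmoment}
\E[\|g_k\|^2]\le(\nu+2L)\varphi_k .
\end{equation}
Lemma \ref{lem:sweep}, applied to one step, gives $\|x_{k+1}-\pi_S(y_k)\|\le\kappa_Se(x_{k+1})$. Both $f$ and $V$ grow at most quadratically. By \eqref{rule}, \eqref{gmoment} and induction, each $x_k$ is therefore square integrable, $\varphi_k\le C$ for $k\le k_{j_0}$, and $\E[V(u_{k_{j_0}})]\le C$.

Fix $K$ with $k_{j_0}<K\le k_{J+1}$. For each $j\ge j_0$ with $k_j<K$, let $K_j=\min\{K,k_{j+1}\}$. Let $\Omega_K=\sum_j\omega_j(K_j)^2$, the sum being over these $j$, and put
\[
Z_j=\max_{k_j<l\le K_j}\Big\|\sum_{k=k_j}^{l-1}\Delta_k(g_k-\nabla f(x_k))\Big\| .
\]
Since $\Delta_k$ is $\F_k$-measurable, Doob's inequality gives $\E[Z_j^2]\le4\nu\delta_u^2\sum_{k=k_j}^{K_j-1}\alpha_k^2\varphi_k$.

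In Case P, $\omega_j(K_j)\le Z_j+\max_{k_j<l\le K_j}e(x_l)$. In Case M, $e(u_l)=0$, and so
\[
\omega_j(K_j)\le Z_j+L\|A^\dagger\|\delta_u\sum_{k=k_j}^{K_j-1}\alpha_ke(x_k).
\]
In both cases Lemma \ref{lem:feas} yields $\omega_j(K_j)\le Z_j+CQ_j+C\max_{k_j\le l\le K_j}\tau_l$. Squaring, summing, and using Lemma \ref{lem:feas} and \eqref{gmoment}, we obtain
\begin{equation}\label{Omega}
\E\Big[\Omega_K+\sum_{k\le K}\tau_k^2\Big]\le C\Big(R_J+\sum_{k<K}\alpha_k^2\varphi_k\Big).
\end{equation}

By Lemma \ref{lem:window}, $V(u_K)\le2V(u_{k_{j_0}})+2\kappa_1\Omega_K$. By Lemmas \ref{lem:moreau} and \ref{lem:feas},
\[
f(x_K)\le4V(u_K)+4L\|x_K-u_K\|^2\le4V(u_K)+C(\eps_K^2+\tau_K^2).
\]
Hence $\varphi_K\le C(R_J+\sum_{k<K}\alpha_k^2\varphi_k)$ for all $K\le k_{J+1}$, and Gronwall's inequality gives $\varphi_K\le CR_J\exp(C\Lambda_J)$. Inserting this in \eqref{Omega} with $K=k_{J+1}$ bounds the terms $\omega_j^2$ and $\tau_k^2$ in \eqref{moment}.

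Finally, summing Lemma \ref{lem:window}b) and using $L\theta^2\le V$ gives $\sum_{j=j_0}^J\theta(u_{k_j})^2\le C(V(u_{k_{j_0}})+\Omega_{k_{J+1}})$. By Lemma \ref{lem:window}a), $\max_{k\in I_j}\theta(u_k)\le C(\theta(u_{k_j})+\omega_j)$. This bounds the remaining terms.
\end{proof}

We can now prove convergence for diminishing step-sizes.

\begin{theorem}\label{th:main}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\{x_k\}$ be generated by Algorithm 1, and let
\begin{equation}\label{RM}
\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty .
\end{equation}
\begin{description}
\item[a)] If $\mu_k\to0$, then $\liminf_k\|d(x_k)\|=0$ almost surely.
\item[b)] Suppose that \eqref{P} holds, or that $X=\R^n$ and \eqref{M} holds. Then
\[
\lim_{k\to\infty}\|d(x_k)\|=0\quad\text{almost surely and in mean square.}
\]
Moreover, almost surely, $\{f(x_k)\}$ converges and every limit point of $\{x_k\}$ is feasible and stationary.
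\end{description}
\end{theorem}

\begin{proof}
Since $\alpha_k\to0$, Lemma \ref{lem:moment} applies for some $j_0$, and $\{\Lambda_J\}$ is bounded.

a) Use Case P. As $P_j\to0$, we have $R_J=o(J)$. By \eqref{moment}, $\liminf_j\E[\theta(x_{k_j})^2]=0$. Fatou's lemma and Lemma \ref{lem:moreau}c) give the claim.

b) Use the case that corresponds to the assumed condition. Now $\{R_J\}$ is bounded, so \eqref{moment} gives
\[
\E\Big[\sum_{j\ge j_0}\Big(\omega_j^2+\max_{k\in I_j}\theta(u_k)^2\Big)+\sum_k\tau_k^2\Big]<\infty .
\]
Thus $\theta(u_k)$ and $\tau_k$ tend to zero almost surely and in mean square. Since $\eps_k\to0$, the same holds for $e(x_k)$, for $\|x_k-u_k\|$, and for
\[
\|d(x_k)\|\le(2+3L)\big(\theta(u_k)+3\|x_k-u_k\|\big).
\]
The statement on limit points follows from the continuity of $d$.

Almost surely $\sum_j\omega_j^2<\infty$, so the nonnegative sequence $\{V(u_{k_j})\}$ converges by Lemma \ref{lem:window}b). Hence $f(p(u_{k_j}))=V(u_{k_j})-L\theta(u_{k_j})^2$ converges. By Lemma \ref{lem:window}a), $\max_{k\in I_j}\|x_k-p(u_{k_j})\|\to0$. Since $\sqrt f$ is Lipschitz, $\{f(x_k)\}$ converges too.
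\end{proof}

If $\{\mu_k\}$ decays geometrically, so does $\{\eps_k\}$, and \eqref{P} holds. Hence Theorem \ref{th:main} contains \cite[Theorem 2]{KMY}. For monotone tolerances our conditions simplify.

\begin{corollary}\label{cor:mono}
If \eqref{RM} holds and $\{\mu_k\}$ is nonincreasing, then each of \eqref{M} and \eqref{P} is equivalent to $\sum_k\alpha_k\mu_k^2<\infty$.
\end{corollary}

\begin{proof}
Let $t_k=\max\{0,\eps_k-\mu_k/(1-\eta)\}$. Then $t_{k+1}\le\eta t_k+(\mu_k-\mu_{k+1})/(1-\eta)$, so $\sum_kt_k<\infty$. Also $\eps_k\ge\mu_k$ for $k\ge1$. For large $j$ we thus have
\[
\mu_{k_{j+1}}\le M_j\le2P_j\le\frac{2\mu_{k_j}}{1-\eta}+2\max_{k_j\le k\le k_{j+1}}t_k,\qquad
\mu_{k_{j+1}}^2\le\sum_{k\in I_j}\alpha_k\mu_k^2\le2\mu_{k_j}^2 .
\]
All three conditions are therefore equivalent to $\sum_j\mu_{k_j}^2<\infty$.
\end{proof}

In particular, $\mu_k=0$ is admissible, so the relative test \eqref{relative} gives convergence for every fixed $\eta<1$.

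Without monotonicity the conditions differ. Take $\alpha_k=1/(k+1)$ and $\eta_k=0$. Let $\eps_k=j^{-1/4}$ on a part of $I_j$ whose step-sizes add up to about $j^{-1/2}$, and $\eps_k=0$ on the rest of $I_j$. Then $M_j$ has order $j^{-3/4}$, so \eqref{M} holds. However, \eqref{P} fails and $\sum_k\alpha_k\eps_k^2=\infty$.

We turn to constant parameters.

\begin{theorem}\label{th:constant}
Let Assumptions \ref{A1}--\ref{A3} hold, let $K\ge\bar\alpha^{-2}$, and let $\alpha_k=K^{-1/2}$ and $\mu_k=\mu$ for all $k$. Then, with $\kappa_4$ independent of $K$ and $\mu$,
\[
\E\Big[\frac1K\sum_{k<K}\|d(x_k)\|^2\Big]\le\kappa_4\Big(\frac1{\sqrt K}+\mu^2\Big).
\]
\end{theorem}

\begin{proof}
Each window has $\lceil\sqrt K\rceil$ indices. Apply Lemma \ref{lem:moment} in Case P with $j_0=0$ and $J+1=\lceil\sqrt K\rceil$. Then $K\le k_{J+1}\le4K$ and $\Lambda_J\le4$. From $\eps_k\le\eta^k+\mu/(1-\eta)$ we get $R_J\le C(1+\mu^2\sqrt K)$, with $C$ depending only on $\eta$. Since $\sum_{k<K}\theta(x_k)^2\le2\sqrt K\sum_{j\le J}\max_{k\in I_j}\theta(x_k)^2$, the claim follows from \eqref{moment} and Lemma \ref{lem:moreau}c).
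\end{proof}

Thus residuals of size $K^{-1/4}$, the square root of the step-size, preserve the $O(K^{-1/2})$ rate known for exact projections \cite{DD}.

\section{Necessity of the Conditions}\label{sec:necessity}

We construct problems on which the projection errors carry the iterates uphill along a curve of critical points. The iterates then slide down, and the cycle repeats. Nonconstant functions on such curves go back to Whitney \cite{Whitney}. We use three classical facts.
\begin{description}
\item[(F1)] There are a curve $\gamma_0$ from $[0,1]$ to a Euclidean space and $C>0$ such that $C^{-1}|t-t'|\le\|\gamma_0(t)-\gamma_0(t')\|^2\le C|t-t'|$ for all $t,t'$. This is a case of Assouad's embedding theorem \cite{Assouad}.
\item[(F2)] If a real function $h$ on a compact subset $\Gamma$ of a Euclidean space satisfies $|h(y)-h(y')|\le C\|y-y'\|^2$, then $h$ has a bounded extension to the whole space whose gradient is bounded, Lipschitz, and zero on $\Gamma$. This is a case of Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{Stein}.
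\item[(F3)] Let $\mathcal B\subset\R^q$ be a closed ball centered at zero and let $\Phi:\mathcal B\to\R^q$ be continuous. If $\Phi(v)^Tv\le-\ell\|v\|$ on $\partial\mathcal B$, then $\Phi$ takes every value $y$ with $\|y\|\le\ell$. This is the usual corollary of Brouwer's theorem, applied to $\Phi-y$.
\end{description}

\begin{lemma}\label{lem:loop}
There are a bounded function $\phi:\R^q\to\R$ with Lipschitz gradient, a curve $\gamma:[0,1]\to\R^q$, a constant $\kappa_\gamma>0$ and a unit vector $\hat z$ such that:
\begin{description}
\item[a)] $\nabla\phi(\gamma(t))=0$ and $\|\gamma(t)-\gamma(t')\|^2\le\kappa_\gamma|t-t'|$ for $t,t'\in[0,1]$.
\item[b)] $\gamma(1)=\gamma(0)+\pi\hat z$, and at $\gamma(0)+t\hat z$, $t\in\R$, we have $\phi=1-\cos t$ and $\nabla\phi=(\sin t)\hat z$.
\end{description}
\end{lemma}

\begin{proof}
By (F1) and (F2), there is a bounded function $\phi_0$ with bounded Lipschitz gradient such that $\phi_0(\gamma_0(t))=t$ and $\nabla\phi_0(\gamma_0(t))=0$. Put $\phi(y,t)=\phi_0(y)(1-\cos t)$ and $\hat z=(0,1)$. Let $\gamma$ follow the segments from $(\gamma_0(1),0)$ to $(\gamma_0(0),0)$ and on to $(\gamma_0(0),\pi)$, and then the curve $(\gamma_0(\cdot),\pi)$. The claims follow from (F1) and $\nabla\phi(y,t)=((1-\cos t)\nabla\phi_0(y),\,\phi_0(y)\sin t)$.
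\end{proof}

Next we couple $z\in\R^q$ to a variable $s=(s^1,s^2,s',s'')\in\R\times\R\times\R^q\times\R^q$ on which the errors act. Let $\beta$ be a smooth function with values in $[0,1]$, equal to one on $[0.95,1.05]^{2q+2}$ and supported in $[0.9,1.1]^{2q+2}$. With $\mathcal D=\{1,\frac12,\frac14,\dots\}$, define
\[
H(z,s)=\beta(s)\sum_{l=1}^q\big[(s'_l-s^2)\sin z_l+(s''_l-s^2)\cos z_l\big],\qquad
G(z,s)=\sum_{\rho\in\mathcal D}\rho^2H(z/\rho,s/\rho).
\]
Here superscripts on $s$ denote components. The terms of $G$ have disjoint supports, values $O(\rho^2)$, gradients $O(\rho)$ and uniformly bounded Hessians. Hence the series and its gradient converge uniformly, $G$ is bounded, and $\nabla G$ is Lipschitz. We call $s$ \emph{idle} if $s\ge0$ and $s^1\le s^2/2$. Both $G$ and $\nabla G$ vanish when $s$ is idle, and in particular when $s=0$.

Let $D=\operatorname{diag}(2,1,\dots,1)$ and, for a small $\kappa\in(0,1]$ fixed below, let
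\[
f=\tfrac12s^TDs+\kappa G(z,s)+\kappa\phi(z).
\]
This function satisfies Assumptions \ref{A1} and \ref{A2}. We use it in two problems, with extra variables $r\in\R$ and $w\in\R^{2q+2}$ on which it does not depend.
\begin{description}
\item[Problem M.] $x=(z,s,r)$ and $X=\R^n$. The equality constraints are $(s,r)=0$.
\item[Problem P.] $x=(z,s,w,r)$ and $X=\{s\ge w\}$. The equality constraints are $(w,r)=0$.
\end{description}
After an orthogonal change of variables, the inequalities in Problem P are nonnegativity bounds.

We run Algorithm 1 with $g_k=\nabla f(x_k)$ and $\Delta_k=\alpha_k$, starting from $z_0=\gamma(0)$, $s_0=w_0=0$ and $r_0=1$. In both problems $z_{k+1}=z_k-\alpha_k\nabla_zf(z_k,s_k)$. For any prescribed value of $Ax_{k+1}$, some multiplier makes $x_{k+1}$ the projection of $y_k$ onto the corresponding slice of $X$. So we can prescribe $s_{k+1}$ in Problem M. In Problem P we can prescribe $w_{k+1}$, and then
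\begin{equation}\label{push}
s_{k+1}=\max\{s_k-\alpha_k\nabla_sf(z_k,s_k),\,w_{k+1}\}.
\end{equation}
We call $s_k$ in Problem M, and $w_k$ in Problem P, the \emph{control}. Any controls of norm at most $\eps_k$ are admissible. Indeed, we can choose $r_k$ so that $e(x_k)=\eps_k$ for all $k$, and then \eqref{rule} holds even with $\chi=0$.

\begin{lemma}\label{lem:jump}
There is $\kappa\in(0,1]$, depending only on $\phi$ and $\beta$, such that the following holds. Let \eqref{RM} hold and let $\mu_k\to0$. Consider Problem M if \eqref{M} fails, or Problem P if \eqref{P} fails. Then there are:
\begin{itemize}
\item indices $0<k_1^-<k_1^+<k_2^-<\cdots$, with $\alpha_k\le\frac12$ for $k\ge k_1^-$, such that each $J_i=\{k_i^-,\dots,k_i^+-1\}$ satisfies $\sum_{k\in J_i}\alpha_k\ge1$;
\item positive numbers $\ell_i\to0$ with $\sum_i\ell_i^2=\infty$;
\item for each $i$, a family of admissible controls on $J_i$, called jumps.
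\end{itemize}
Suppose that all controls outside jumps are zero, and that a jump on $J_i$ is allowed only when $z_{k_i^-}$ is within distance $\ell_i$ of a critical point of $\phi$. Then:
\begin{description}
\item[a)] $s_k\to0$, and $s_k$ is idle outside the intervals on which jumps are made. During a jump, $\|z_k-z_{k_i^-}\|=O(\ell_i)$.
\item[b)] Whenever a jump is allowed, it can be chosen so that $z_{k_i^+}-z_{k_i^-}$ is any prescribed vector of norm at most $\ell_i$.
\end{description}
\end{lemma}

\begin{proof}
Constants $C$, and those in $O(\cdot)$, depend only on $\phi$ and $\beta$. We only use windows so late that $\alpha_k\le\frac12$ and $\eps_k\le1$ from there on. Until the first jump, $(z_k,s_k)=(\gamma(0),0)$.

Let $\mathcal B=\{v\in\R^q:\|v\|\le10^{-2}\}$. For $\zeta\in\R^q$ and $v\in\mathcal B$ put
\[
\sigma(\zeta,v)=(1,\dots,1)+\big(0,\,0,\,(v_l\cos\zeta_l)_l,\,(-v_l\sin\zeta_l)_l\big).
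\]
If $s$ agrees with $t\sigma(\zeta,v)$ except possibly in its first component, differentiation gives
\begin{equation}\label{steer}
\nabla_zH(\zeta,s)=\beta(s)\,t\,v .
\end{equation}
We have $\|\sigma(\zeta,v)\|\le C_0:=2\sqrt{2q+2}$. Let $\rho_k$ be the largest element of $\mathcal D\cup\{0\}$ not exceeding $\eps_k/C_0$. Then $\rho_k\ge\eps_k/(2C_0)$, and each control $\rho_k\sigma(\zeta,v)$ is admissible at time $k$.

For each problem we will define positive $h_i\to0$ with $\sum_ih_i^2=\infty$, and set $\ell_i=\frac12 10^{-4}\kappa h_i$. Write $z^-=z_{k_i^-}$. If a jump is allowed, then
\begin{equation}\label{near}
\|\nabla\phi(z)\|\le C(\kappa h_i+\|z-z^-\|)\quad\text{for all }z.
\end{equation}
The jumps will be indexed by $v\in\mathcal B$. The displacement $\Phi(v)=z_{k_i^+}-z^-$ will be continuous in $v$ and will satisfy
\begin{equation}\label{Phi}
\Phi(v)=-\kappa h_i\,m(v)\,v+O(\kappa^2h_i),\qquad m(v)\ge10^{-2},
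\end{equation}
with a scalar $m(v)$. For small $\kappa$, this gives $\Phi(v)^Tv\le-\ell_i\|v\|$ on $\partial\mathcal B$, and b) follows from (F3).

\smallskip
\emph{Problem M.} The series $\sum_jM_j^2$ diverges along the even or along the odd indices. Let $J_1,J_2,\dots$ be the late windows of that parity with $M_j>0$, and let $h_i=\sum_{k\in J_i}\alpha_k\rho_k$. A jump consists of the controls $s_k=\rho_k\sigma(z_k/\rho_k,v)$ for $k\in J_i$, with $s_k=0$ if $\rho_k=0$. This is well defined because $z_k$ does not depend on $s_k$. By \eqref{steer},
\[
z_{k+1}=z_k-\kappa\alpha_k(\rho_kv+\nabla\phi(z_k)),\qquad k\in J_i .
\]
Gronwall's inequality and \eqref{near} give $\|z_k-z^-\|\le C\kappa h_i$. Summing the recursion and using \eqref{near} again gives \eqref{Phi} with $m(v)=1$. Since $s_k=0$ outside jumps, a) holds too.

\smallskip
\emph{Problem P: choice of the intervals.} By \eqref{push}, a control can only raise $s$. We therefore space the jumps so that $s$ has time to decay. Choose $l_j\in[k_j,k_{j+1}]$ with $\eps_{l_j}=P_j$. The series $\sum_j\rho_{l_j}^2$ diverges along some residue class modulo $4$, and we only use indices $j$ in this class. Take $j_1$ large with $\rho_{l_{j_1}}>0$. Given $j_i$, put $k_i^-=l_{j_i}$ and $h_i=\rho_{k_i^-}$, and let $j_{i+1}$ be the first $j>j_i$ in the class such that
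\begin{equation}\label{greedy}
\rho_{l_j}\ge4h_i\exp(-(j-j_i-3)).
\end{equation}
Such a $j$ exists, since otherwise the series would converge. The indices skipped between $j_i$ and $j_{i+1}$ contribute at most $Ch_i^2$ to the series. Hence $\sum_ih_i^2=\infty$.

Let $k_i^+$ be the first index for which the step-sizes over $J_i$ add up to at least one. Their sum is at most two, so
\begin{equation}\label{gap}
\sum_{k_i^+\le k<k_{i+1}^-}\alpha_k\ge j_{i+1}-j_i-3\ge1 .
\end{equation}
A jump consists of the single control $w_{k_i^-}=h_i\sigma(z^-/h_i,v)$, followed by zero controls.

\smallskip
\emph{Problem P: effect of a jump.} We show by induction that $s_{k_i^+}$ is idle and $\|s_{k_i^+}\|_\infty\le2h_i$. With zero control, an idle $s_k$ is followed by $(I-\alpha_kD)s_k\le(1-\alpha_k)s_k$, which is idle. By the induction hypothesis, \eqref{greedy} and \eqref{gap}, the value that $s_{k_i^-}$ would have with zero control has components at most $h_i/2$. For $i=1$ this value is zero. This settles the induction step if no jump is made on $J_i$.

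If a jump is made, then \eqref{push} gives $s_{k_i^-}=h_i\sigma(z^-/h_i,v)$. For $k_i^-\le k\le k_i^+$ let
\[
\bar s_k=\prod_{l=k_i^-}^{k-1}(I-\alpha_lD)\,s_{k_i^-}\ge0,\qquad \Pi_k=\prod_{l=k_i^-}^{k-1}(1-\alpha_l),\qquad E_k=\|z_k-z^-\|+\|s_k-\bar s_k\| .
\]
The map $\max\{\cdot,0\}$ is nonexpansive and $\|\nabla G(z,s)\|\le C\|s\|$. With \eqref{near}, this gives $E_{k+1}\le E_k+C\kappa\alpha_k(h_i+E_k)$. Therefore
\begin{equation}\label{perturb}
E_k\le C\kappa h_i,\qquad \Phi(v)=-\kappa\sum_{k\in J_i}\alpha_k\nabla_zG(z^-,\bar s_k)+O(\kappa^2h_i).
\end{equation}

The second component of $\bar s_k$ equals $h_i\Pi_k$, and the first is at most $h_i\Pi_k^2$. Suppose that $(z^-,\bar s_k)$ lies in the support of the term of $G$ with index $\rho$. The ratio of the first component to the second is then at least $9/11$. Thus $9/11\le\Pi_k\le1$, which forces $\rho=h_i$. By \eqref{steer},
\[
\nabla_zG(z^-,\bar s_k)=h_i\,\beta(\bar s_k/h_i)\,\Pi_k\,v .
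\]
As long as $\sum_{l=k_i^-}^{k-1}\alpha_l\le1/50$, we have $\Pi_k\ge0.98$ and $\beta(\bar s_k/h_i)=1$. The step-sizes $\alpha_k$ of these indices $k$ add up to more than $1/50$. Hence \eqref{Phi} holds with $m(v)=\sum_{k\in J_i}\alpha_k\beta(\bar s_k/h_i)\Pi_k$.

At $k=k_i^+$ we have $\exp(-4)\le\Pi_k\le\exp(-1)$. Half the second component of $\bar s_k$ then exceeds the first by at least $h_i\Pi_k(\frac12-\Pi_k)\ge h_i/500$. Also $s_{k_i^+}\ge0$ by \eqref{push}. For small $\kappa$, \eqref{perturb} shows that $s_{k_i^+}$ is idle and that $\|s_k\|_\infty\le2h_i$ for $k_i^-\le k\le k_i^+$. This completes the induction and proves a).
\end{proof}

\begin{theorem}\label{th:necessity}
Fix $\delta_\ell>0$, and consider Problems M and P with objective $f/\delta_\ell$. Let $\{\alpha_k\}$ satisfy \eqref{RM}, and let $\{\eta_k\}$ and $\{\mu_k\}$ be as in Algorithm 1. If \eqref{M} fails, then Problem M has a run of Algorithm 1, with exact gradients, $\chi=0$ and $\Delta_k=\delta_\ell\alpha_k$, such that
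\[
\limsup_{k\to\infty}\|d(x_k)\|>0 .
\]
If \eqref{P} fails, the same holds for Problem P. In both cases, if $\mu_k\to0$, then the run is bounded and $\{f(x_k)\}$ does not converge.
\end{theorem}

\begin{proof}
The scaling makes the iterates those described above. Feasibility of $x+d(x)$ gives $\|d(x)\|\ge e(x)$. Since $z$ is unconstrained, we also have $\|d(x)\|\ge\|\nabla_zf\|/\delta_\ell$. If $\mu_k\not\to0$, zero controls give $\|d(x_k)\|\ge\eps_k\not\to0$.

Let $\mu_k\to0$ and apply Lemma \ref{lem:jump}. Outside jumps, $z_{k+1}=z_k-\kappa\alpha_k\nabla\phi(z_k)$, so $z_k$ does not move while it lies on $\gamma$. We repeat the following two phases.

\emph{Ascent.} Starting at $\gamma(0)$, jump on each successive interval $J_i$ from the current point $\gamma(t)$ to $\gamma(\min\{1,t+\ell_i^2/\kappa_\gamma\})$. This is possible by Lemmas \ref{lem:loop}a) and \ref{lem:jump}b). Since $\sum_i\ell_i^2=\infty$, we reach $\gamma(1)$ after finitely many jumps. One more jump leads to a point $\gamma(0)+t\hat z$ with $\pi/2<t<\pi$.

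\emph{Descent.} Use zero controls. By Lemma \ref{lem:loop}b), $z_k=\gamma(0)+t_k\hat z$ with $t_{k+1}=t_k-\kappa\alpha_k\sin t_k$. This sequence decreases to zero in steps of at most $1/2$. It therefore visits $[\pi/3,2\pi/3]$, where $\|\nabla_zf\|\ge\kappa/2$. Once $t_k\le\pi/2$, we have $t_{k+1}\le(1-\kappa\alpha_k/2)t_k$, so $t_{k_i^-}$ decreases geometrically in $i$. Since $\sum_i\ell_i^2=\infty$, some later $i$ satisfies $t_{k_i^-}\le\ell_i$. A jump is allowed on this $J_i$, and we use it to return exactly to $\gamma(0)$.

By Lemma \ref{lem:jump}a), the resulting run is bounded. It satisfies $\|d(x_k)\|\ge\kappa/(2\delta_\ell)$ infinitely often. It also visits both $z=\gamma(0)$ and $z=\gamma(1)$ infinitely often, with $s_k$ idle and tending to zero. Hence $0$ and $2\kappa$ are both limit points of $\{f(x_k)\}$.
\end{proof}

Theorems \ref{th:main} and \ref{th:necessity} together give the characterization.

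\begin{corollary}\label{cor:iff}
Fix the parameter sequences of Algorithm 1, subject to \eqref{RM}. Consider the guarantee that $d(x_k)\to0$ almost surely for every problem and every run satisfying Assumptions \ref{A1}--\ref{A3}.
\begin{description}
\item[a)] It holds over the problems with $X=\R^n$ if and only if \eqref{M} holds.
\item[b)] It holds over the problems with polyhedral $X$ if and only if \eqref{P} holds.
\end{description}
If $\mu_k\to0$, the same equivalences hold for almost sure convergence of $\{f(x_k)\}$.
\end{corollary}

\section{Related Work}\label{sec:related}

The closest works are \cite{KMY} and the \textsc{ipas} method \cite{IPAS}, both for $X=\R^n$. The latter uses a line search, additional sampling and square summable projection residuals. Square summability of $\{\eps_k\}$ implies \eqref{P}, but it excludes tolerances such as $k^{-1/2}$ or $1/\log k$. Liang and Yang \cite{LY} analyze a deterministic projected gradient method on the transport polytope, with a test on the feasibility residual that is normalized by the size of the multiplier.

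For exact projections onto convex sets, Li and Milzarek \cite[Corollary 3.6]{LM} prove that $d(x_k)\to0$ almost surely under Assumptions \ref{A1}--\ref{A3} and deterministic Robbins--Monro step-sizes. So the case of Theorem \ref{th:main} without projection errors is essentially known. The framework of Majewski, Miasojedow and Moulines \cite{MMM} admits inexact proximal steps whose deterministic errors vanish faster than the step-size. Some restriction of that kind is needed for errors in arbitrary directions, which can cancel the gradient step. Theorems \ref{th:main} and \ref{th:constant} avoid it by using the dual form of the errors and the polyhedral geometry.

When $X=\R^n$, the projected iterates $\pi_S(x_k)$ follow a stochastic gradient method with a bias of order $e(x_k)$. Biased gradients are studied in \cite{BT,AS,KaVi}. Arguing one step at a time leads to the condition $\sum_k\alpha_k\eps_k^2<\infty$, and a condition of this form is imposed on gradient errors in the recent work \cite{MP}. For vanishing tolerances, \eqref{M} is strictly weaker, by the Cauchy--Schwarz inequality and the example after Corollary \ref{cor:mono}. This reduction to a small bias does not apply under inequality constraints, and Corollary \ref{cor:iff} shows that the answer there is different.

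Our proofs borrow several tools. Descent over time windows is due to Tadi\'c \cite{Tadic} and to Qiu, Ma and Milzarek \cite{QMM}. The latter paper contains an unconstrained counterpart of Lemma \ref{lem:window}, and the sufficiency of \eqref{M} is close to what that technique gives directly. Singh, Borkar and Moulines \cite{SBM} use the Lipschitz property of the polyhedral Skorokhod map over blocks of iterations in projected stochastic approximation. That Whitney's example produces recurrence for perturbed gradient flows is also known \cite{Hurley}. To our knowledge, the convergence and complexity results on polyhedra with residuals larger than the steps are new, as is the necessity of \eqref{M} and \eqref{P}.

\section{Conclusions}\label{sec:con}

For Robbins--Monro step-sizes, we characterized the tolerance schedules under which \name, and its extension to polyhedral constraints, is guaranteed to approach stationarity. With equality constraints only the mean tolerance over a window matters, whereas with inequalities its peak matters. For monotone tolerances the threshold is $\sum_k\alpha_k\mu_k^2<\infty$ in both cases.

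Necessity refers to the worst multipliers accepted by \eqref{rule}, and a particular solver may do better. The constant $\kappa_S$ obtained in Lemma \ref{lem:sweep} can grow quickly with the dimension. We make no claim for nonpolyhedral sets.

\end{document}
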